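# The Memory Cost of Cutoff Averaging and Suffix Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutoff averaging is an online-to-batch conversion that stores $O(\sqrt m)$ hypotheses on $m$ examples. It was introduced as an economical replacement for suffix averaging, which was thought to need $\Omega(m)$. We prove that $\sqrt m$ cannot be improved: every exact one-pass implementation of cutoff averaging needs this much memory in the worst case, even on i.i.d. data. We also show that suffix averaging can be the cheaper technique. Suppose that the data is i.i.d., losses are bounded and have finite precision, the learner changes state only after a positive loss, and each hypothesis suffers zero loss with probability at least $1/2$. Then the worst-case memory of exact suffix averaging is $\Theta(m^{1/3}\log^{2/3}m)$ hypotheses. The gap persists when the risk bound is minimized only up to a factor $1+\varepsilon$, for $m^{-1/2}\le\varepsilon\le1/\ln m$. Cutoff averaging then needs $\Omega(1/\varepsilon)$ hypotheses, while $O(\varepsilon^{-1/2}\log m)$ suffice for suffix averaging on any sequence of such losses.

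## 1 Introduction

An online learning algorithm that passes over $m$ training examples leaves behind a sequence of hypotheses. An *online-to-batch conversion* turns this sequence into a single predictor. For convex losses, the classical choice is the average of the whole sequence [2], which takes only one running sum to compute. Its weakness is that poor hypotheses count as much as good ones.

Data-driven conversions consider a family of sub-averages and output the one with the smallest risk bound. *Suffix averaging*, due to Dekel and Singer [6], discards an initial segment of the sequence. *Cutoff averaging*, due to Dekel [5], discards the first $k$ appearances of each hypothesis. In both cases the winner is known only after the last example, so many partial sums must be kept. Dekel observed that $O(\sqrt m)$ sums suffice for cutoff averaging, and argued that suffix averaging needs $\Omega(m)$. This comparison is the main motivation for his technique. To our knowledge, no memory lower bound has been proved for either conversion. Later low-memory methods for tail averaging approximate a window of prescribed length [11], or are near-optimal only at certain times and under monotonicity assumptions [12].

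In this paper, we show that Dekel's $O(\sqrt m)$ bound is optimal, and that the comparison is reversed when hypotheses have a fair chance of surviving a round. The table gives worst-case memory in stored vectors, for bounded losses of finite precision. Its first row concerns i.i.d. data and learners that change state only after a positive loss, all of whose hypotheses suffer zero loss with probability at least $1/2$.

| | suffix averaging | cutoff averaging |
|---|---|---|
| exact | $\Theta(m^{1/3}\log^{2/3}m)$ | $\Theta(\sqrt m)$ |
| within $1+\varepsilon$, for $m^{-1/2}\le\varepsilon\le 1/\ln m$ | $O(\varepsilon^{-1/2}\log m)$ on every sequence | $\Omega(1/\varepsilon)$ on i.i.d. data |

The lower bounds count bits and apply to all randomized one-pass implementations. They use specially constructed learners with a linear loss.

Our exact algorithm keeps only the concave majorant of the cumulative loss. This device is the pool-adjacent-violators algorithm [1], and it has been used to prune candidates in online changepoint detection [14, 15]. The memory analysis there assumes i.i.d. noise and at most one change in the mean. Cube-root growth of the number of vertices is known for Gaussian isotonic regression with a monotone mean [13], and for related continuous models [7]. The risk of an online learner may oscillate arbitrarily, its survival times are integers, and we must control the *peak* memory. Our analysis handles these three issues. From [13] we borrow the idea of counting edges through a Stein identity.

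Sec. 2 defines the two conversions and the memory model. Sec. 3 gives the algorithms for suffix averaging, and Sec. 4 proves the lower bounds. Two lemmas on random walks are proved in the appendix.

## 2 Preliminaries

On round $t\in\{1,\dots,m\}$, the learner uses a hypothesis $h_{t-1}\in\mathbb R^d$ and suffers a loss $\ell_t$. Throughout, we assume $\ell_t\in\{0\}\cup[\gamma,1]$ with $\gamma=m^{-5}$. This is our finite-precision assumption, and any fixed exponent would serve in the upper bounds. Write $L(t)=\ell_1+\dots+\ell_t$.

The positive losses divide the rounds into *runs*. Run $j$ ends with the $j$-th positive loss, whose value is $v_j$, and it consists of $X_j$ rounds. The last run may be unfinished. Put $T_j=\sum_{i\le j}X_i$ and $V_j=\sum_{i\le j}v_i$.

An *ensemble* is a nonempty set of rounds, and its *average* is the mean of the hypotheses used on these rounds. An ensemble with $n$ rounds and total loss $L$ has the *score*

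$$\beta(n,L)=\frac{L+a\sqrt L+b\sqrt n+c}{n},\qquad a,b,c\ge0. \tag{1}$$

The criterion of [6] has $a=c=0$. The risk bound minimized in [5], which we call *Dekel's score*, has $a=\sqrt{2\alpha}$, $b=0$ and $c=7\alpha$. Here $\alpha=\ln(m^2/\delta)$, and we treat $\delta\in(0,1)$ as a constant.

Suffix averaging minimizes the score over the ensembles $\{t+1,\dots,m\}$, where $0\le t<m$ is called the *start*. Cutoff averaging minimizes it over cutoffs $0\le k<m$. The ensemble for cutoff $k$ omits the first $k$ rounds of every run, except that round 1 is always kept. In either family, an ensemble is *$\varepsilon$-optimal* if its score is at most $1+\varepsilon$ times the minimum.

A learner is *loss-driven* if its entire state changes only on rounds with positive loss, as a function of the old state, the current example and possibly fresh random bits. This is slightly stronger than being conservative, since it forbids a round counter. Both Perceptrons in [5] are loss-driven.

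On i.i.d. data, the waiting time for a positive loss is independent of the example that causes it. We may therefore condition on the successive states of a loss-driven learner and on the values $v_j$, sampling beyond round $m$ if necessary. After this conditioning, the $X_j$ are independent and

$$\Pr(X_j=x)=p_jq_j^{x-1},\qquad q_j=1-p_j, \tag{2}$$

where $q_j$ is the probability that the hypothesis of run $j$ suffers zero loss. If $p_j=0$, run $j$ never ends. For a constant $\rho\in(0,1)$, we call run $j$ *fragile* if $q_j<\rho$.

Our upper bounds count stored vectors, each a sum of hypotheses, and use a comparable number of scalars. When coordinates and losses are $O(\log m)$-bit fixed-point numbers, a stored vector takes $O(d\log m)$ bits. Our lower bounds apply to any *$B$-bit conversion*. Such a conversion sees the example, hypothesis and loss of each round once, and carries $B$ bits from one round to the next. It has unlimited computation and free access to a random string.

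## 3 Suffix Averaging in Small Memory

The exact algorithm is given in Fig. 1. After each round, the stack entries are the edges of the least concave majorant of the points $(t,L(t))$ seen so far. There are fewer than $m$ merges in total, so the algorithm performs $O(m)$ vector operations.

```
for t = 1, ..., m
    push the entry (length 1, loss ℓ_t, vector h_{t-1})
    while the top entry's loss/length is at least that of an entry just below it
        replace these two entries by their sum
output the average of the best-scoring suffix made of whole entries
```
Figure 1: Exact suffix averaging.

**Theorem 1.** *For any score of the form (1), the algorithm in Fig. 1 outputs the average of an optimal suffix. Let $S$ be its peak stack size.*

*(i) If all losses lie in $\{0,1\}$, then $S=O(m^{2/3})$.*

*(ii) Suppose that the learner is loss-driven, the data is i.i.d., and almost surely at most $r$ of the first $m$ runs are fragile. Then*
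$$\mathbb E S=O\big(m^{1/3}\log^{2/3}m+r\big),$$
*where the constant depends only on $\rho$.*

The proof requires three lemmas. The first locates the optimal start.

**Lemma 1.** *Let $\beta^*$ be the smallest score of a suffix.*

*(i) The earliest optimal start is a vertex of the least concave majorant of $L$.*

*(ii) Let $t^*$ be an optimal start whose suffix has length $n^*$ and loss $L^*>0$. There is a slope $\varphi\in[L^*/n^*,\beta^*]$ such that $t^*$ maximizes $\psi(t)=L(t)-\varphi t$ over $0\le t\le m$. Moreover, the score $\beta_t$ of any start $t$ satisfies*
$$(m-t)(\beta_t-\beta^*)\le\frac{\beta^*}{\varphi}\big(\psi(t^*)-\psi(t)\big). \tag{3}$$

*Proof.* The function $G(n,L)=L+a\sqrt L+b\sqrt n+c-\beta^*n$ is concave, and increasing in $L$. Put $G_t=G(m-t,L(m)-L(t))$. Then $G_t=(m-t)(\beta_t-\beta^*)\ge0$ for $t<m$, and $G_m=c\ge0$.

If $t$ lies strictly between consecutive vertices $t'<t''$, then $G_t$ is at least a convex combination of $G_{t'}$ and $G_{t''}$ with positive weights. So $G_t=0$ forces $G_{t'}=0$, which proves (i).

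For (ii), let $g=1+a/(2\sqrt{L^*})$ and $\varphi=(\beta^*-b/(2\sqrt{n^*}))/g$. By Eq. (1), $L^*/n^*\le\varphi\le\beta^*/g$. The tangent plane of $G$ at $(n^*,L^*)$ gives $0\le G_t\le g\,(\psi(t^*)-\psi(t))$. ∎

The other two lemmas concern random walks. An *$(n,r)$-sequence* consists of constants $v_1,\dots,v_N\in[\gamma,1]$ and independent variables $X_1,\dots,X_N$ as in Eq. (2), with $\sum_j1/p_j\le n$ and at most $r$ fragile indices. The $p_j$ and $v_j$ are otherwise arbitrary. Let $K(i,j)$ be the number of edges of the least concave majorant of the points $(T_l,V_l)$, $i\le l\le j$. A vertex remains a vertex when other points are deleted, so

$$K(i,l)\le K(i,j)+K(j,l)\qquad(i\le j\le l). \tag{4}$$

Write $J=\ln m$.

**Lemma 2.** *Every $(n,r)$-sequence with $n\le2m$ satisfies $\mathbb E K(0,N)=O(n^{1/3}J^{2/3}+J^2+r)$.*

**Lemma 3.** *Every $(2m,r)$-sequence satisfies $\mathbb E\max_jK(0,j)=O(m^{1/3}J^{2/3}+r)$.*

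The constants depend only on $\rho$. The proofs are in Appendices A and B.

*Proof of Thm. 1.* Correctness follows from Lemma 1(i).

Part (i) is Jarník's lattice argument [9]. The edges are integer vectors with distinct slopes in $[0,1]$. Only $O(m^{2/3})$ such vectors span at most $m^{1/3}$ rounds, and at most $m^{2/3}$ edges span more.

For (ii), an interior vertex of the majorant has a positive left slope, so it is the end of a run. Hence the stack has at most $K(0,j)+1$ entries when $j$ runs are complete.

Condition as in Eq. (2). Cut the first $m$ runs, omitting an endless one, into segments. Each segment ends as soon as its sum of $1/p_j$ exceeds $2m$. The number of rounds in a full segment has mean above $2m$ and variance at most its squared mean. By the Paley–Zygmund inequality, it exceeds $m$ with probability at least $1/8$.

Segment $x$ is therefore begun within $m$ rounds with probability at most $(7/8)^{x-1}$, and this event is independent of the segment itself. Without its last run, each segment is a $(2m,r)$-sequence. Summing over segments with Eq. (4) and Lemma 3 proves (ii). ∎

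Some assumption is needed in Thm. 1, since strictly decreasing losses fill the stack with $m$ entries. Allowing a small error removes all assumptions on the learner and the data. The next algorithm combines a grid of slopes with a grid of positions, in the spirit of streaming hull approximation [8] and exponential histograms [4].

**Theorem 2.** *For any score of the form (1), any $\varepsilon\in(0,1]$ and any sequence of losses, the average of an $\varepsilon$-optimal suffix can be computed deterministically in one pass with $O(\varepsilon^{-1/2}\log m)$ stored vectors.*

*Proof.* Let $\eta=\sqrt\varepsilon$ and $\varphi_i=(1+\eta)^i\gamma/m$, for $i$ from $0$ up to the first index with $\varphi_i>1$. Call $t$ an *$i$-record* if $L(t)-\varphi_it>L(u)-\varphi_iu$ for all $u<t$. Every $(i+1)$-record is an $i$-record. The *level* of a record is the largest such $i$, and it can be computed from one running maximum per slope.

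At time $t$, partition $\{0,\dots,t\}$ into *blocks*, defined as the maximal dyadic intervals $Q$ with $|Q|-1\le\eta(t-\max Q)$. Blocks only merge as $t$ grows. By maximality, a block of size $2^x$ lies within $O(2^x/\eta)$ of $t$, so there are $O(\eta^{-1}\log m)$ blocks.

Store each new record $t$, including $t=0$, together with $L(t)$ and the sum of the first $t$ hypotheses. Discard a stored record when a later stored record has a higher level, or has the same level and lies in the same block. Stored levels are nonincreasing, and consecutive stored records differ in level or in block. So $O(\eta^{-1}\log m)$ records are stored. Separately, store the same data for the last time of a positive loss. At the end, use the best stored start.

Let $t^*$ be the earliest optimal start. If its suffix has zero loss, then $t^*$ is $0$ or the last time of a positive loss, and it is stored. Otherwise take $\varphi\ge\varphi_0$ from Lemma 1(ii). By Eq. (3), $t^*$ is the earliest maximizer of $\psi$. If $\varphi>1$, then $t^*=0$, which is never discarded.

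In the remaining case, $\varphi_i\le\varphi<\varphi_{i+1}$ for some $i$. Then $t^*$ is an $i$-record and no later time is an $(i+1)$-record. So $t^*$ can be discarded only in favor of a later $i$-record in its block, and the same holds for each replacement. At the end, some stored $i$-record $u\ge t^*$ shares a block with $t^*$. Thus $u-t^*\le\eta(m-u)$, which implies $u<m$, and
$$\psi(t^*)-\psi(u)\le(\varphi-\varphi_i)(u-t^*)\le\eta^2\varphi\,(m-u).$$
Eq. (3) gives $\beta_u\le(1+\varepsilon)\beta^*$. ∎

## 4 Lower Bounds and Conclusions

In both theorems below, $m$ is sufficiently large and $d\ge6$. An *instance* consists of a distribution, a linear loss and a randomized loss-driven learner in $\mathbb R^d$. Its hypotheses must have $O(\log m)$-bit coordinates and suffer zero loss with probability at least $1/2$. The conversion may know the instance.

**Theorem 3.** *Use Dekel's score and let $0\le\varepsilon\le1/\ln m$. There is an instance on which any $B$-bit conversion that outputs the average of an $\varepsilon$-optimal cutoff ensemble with probability at least $2/3$ has*
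$$B=\Omega\big(\min\{\sqrt m,1/\varepsilon\}\cdot d\log m\big).$$

**Theorem 4.** *Use any score with $b+c\ge1$ and $a,b,c\le\ln^2m$, such as Dekel's. There is an instance on which any $B$-bit conversion that outputs the average of an optimal suffix with probability at least $2/3$ has*
$$B=\Omega\big(m^{1/3}\log^{2/3}m\cdot d\log m\big).$$

At $\varepsilon=0$, Thm. 3 matches the algorithm of [5]. Thm. 4 matches Thm. 1(ii), because Markov's inequality lets us cap the stack at three times its expected peak.

Both instances have the same form. An example is a uniform $\xi\in[0,1]$. A hypothesis of *type* $(p,v)$ suffers loss $v$ if $\xi<p$, and zero loss otherwise. Each instance uses at most two nonzero values of $p$. Two coordinates can therefore hold the losses on the relevant subintervals, which makes the loss linear. A third coordinate holds the index of the run.

The other $d-3$ coordinates hold a *payload*, drawn afresh for each run and uniformly from $\{0,\dots,P-1\}^{d-3}$, where $P\in(m,2m]$ is prime. Payloads do not affect the losses.

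The first $N$ runs have fixed types, and we call their examples the *past*. The *future* consists of all later examples and all later random choices of the learner. The *profile* of an ensemble is the vector in $\mathbb F_P^N$ that counts its rounds in each of the first $N$ runs. We use the following variant of the indexing argument from one-way communication [10].

**Lemma 4.** *Let $D\ge1$ be an integer. Suppose that with probability at least $0.95$, the past has $T_N<m$ and the following property. For every subspace $\mathcal W\subseteq\mathbb F_P^N$ of dimension less than $D$, the probability over the future that some $\varepsilon$-optimal ensemble has its profile in $\mathcal W$ is at most $1/3$. Then outputting an $\varepsilon$-optimal average with probability $2/3$ requires $B=\Omega(Dd\log m)$.*

*Proof.* Fix the conversion's random string and a past with this property so that the success probability is at least $0.6$. The first $N$ payloads $U=(u_1,\dots,u_N)$ are still uniform and independent of the future. For at least a fifth of the values of $U$, the success probability over the future is at least $1/2$.

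Run $D$ independent futures from the memory state at time $T_N$. Fix such a $U$, and reveal the futures one at a time. With probability at least $1/2-1/3$, each yields the average of an $\varepsilon$-optimal ensemble whose profile is outside the span of the earlier profiles. So with probability at least $6^{-D}/5$, the $D$ outputs are averages of ensembles with linearly independent profiles.

Now fix the futures instead. There are $2^B$ memory states and at most $m^D$ choices of ensembles. A state and a choice determine $\sum_jc_ju_j \bmod P$ for each chosen profile $(c_j)$: multiply the output by the ensemble size and subtract the later payloads. For independent profiles, $U$ satisfies these equations with probability at most $P^{-(d-3)D}$. Hence
$$2^Bm^DP^{-(d-3)D}\ge6^{-D}/5,$$
and the lemma follows. ∎

*Proof of Thm. 3.* Let $s=\sqrt m$, $N=\lfloor s/4\rfloor$ and $\lambda=(\ln m)/s$. The first $N$ runs have type $(1/s,\gamma)$. The learner then draws $R$ uniformly from the powers of two in $[2,m^{1/4}]$, and plays $R$ *bad* runs of type $(1-e^{-\lambda},1)$. Its last hypothesis never suffers a loss.

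Let $Z_1\ge\dots\ge Z_R$ be the lengths of the bad runs, and put $Z_{R+1}=0$. We show that the cutoff must be close to $Z_1$, and that $Z_1$ is unpredictable.

*Typical behavior.* By Chebyshev's inequality, with probability $1-o(1)$ we have $T_N\le m/3$, and at least $s/100$ of $X_2,\dots,X_N$ exceed $2s$.

The bad lengths are distributed as $\lceil E_i/\lambda\rceil$ for independent standard exponentials $E_i$. A union bound gives $Z_1\le s$ with probability $1-o(1)$. The gaps between the decreasing order statistics of the $E_i$ are distributed as $E_i'/i$, with $E'_i$ standard exponentials. Therefore
$$Z_1-Z_{j+1}\le1+\frac1\lambda\sum_{i\le j}\frac{E'_i}{i}\le1+\frac{\sqrt j}{\lambda}\sum_i\frac{E_i'}{i^{3/2}}.$$
The last sum has mean below 3. So with probability $1-o(1)$,
$$Z_1-Z_{j+1}\le2s\sqrt j\,(\ln m)^{-3/4}\quad\text{for all }1\le j\le R. \tag{5}$$

*Location of the cutoff.* Assume these events, and let $n_k$ be the ensemble size at cutoff $k$. There are at most $s$ runs and the last has at least $m/2$ rounds, so $m/3\le n_{Z_1}\le m$. Cutoff $Z_1$ removes all the bad runs and leaves a loss of at most $m^{-4}$. Its numerator in Eq. (1) is at most $7\alpha(1+m^{-2})$.

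Suppose $k<Z_1$, and let $j\ge1$ be the number of bad runs longer than $k$. The numerator is at least $7\alpha(1+x)$, where $x=\frac15\sqrt{j/\alpha}$. Since $k\ge Z_{j+1}$, Eq. (5) gives
$$n_k/n_{Z_1}\le1+3(Z_1-k)/s\le1+x/2.$$
The ratio of the scores of $k$ and $Z_1$ is thus at least
$$\frac{1+x}{(1+x/2)(1+m^{-2})}\ge1+\Omega\big(1/\sqrt{\ln m}\big)>1+\varepsilon.$$

Suppose $k>Z_1$. The numerator is at least $7\alpha$, and the long runs of the past give $n_k\le n_{Z_1}-\frac{s}{100}\min\{k-Z_1,s\}$. Together, the two cases show that every $\varepsilon$-optimal cutoff satisfies
$$Z_1\le k\le Z_1+100\varepsilon s+1\le2s. \tag{6}$$

*Unpredictability.* The maximum of $R\ge2$ standard exponentials has density at most $ye^{-y/2}$ at $z$, where $y=Re^{-z}$. The sum of this bound over all powers of two $R$ is at most an absolute constant. Averaging over $R$ shows that $Z_1$ takes each value with probability $O(\lambda/\log m)=O(1/s)$.

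*Independence of profiles.* Partition the integers in $[0,2s]$ into *cells*, putting $k<k'$ together if none of $X_2,\dots,X_N$ lies in $(k,k']$. For $j\ge2$, coordinate $j$ of the profile of cutoff $k$ is $\max\{X_j-k,0\}$.

Take $k_1<\dots<k_l$ in distinct cells. Choose a run with length in each $(k_i,k_{i+1}]$, and one with length above $2s$. On these coordinates, the profiles form a triangular matrix with diagonal entries in $[1,m]$. They are therefore independent over $\mathbb F_P$. So a subspace of dimension less than $D$ contains profiles from fewer than $D$ cells.

Each $X_j$ takes each integer value in $[1,2s]$ with probability at least $1/(8s)$. Hence $k$ and $k'$ share a cell with probability at most $e^{-|k-k'|/40}$. By Markov's inequality, with probability $0.99$ the squared cell sizes sum to $O(s)$. By Cauchy–Schwarz, any $D$ cells then cover $O(\sqrt{Ds})$ integers.

For such a past, Eq. (6) bounds the probability in Lemma 4 by
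$$o(1)+O\left(\frac{\sqrt{Ds}+D(\varepsilon s+1)}{s}\right).$$
This is below $1/3$ when $D$ is a small enough constant multiple of $\min\{s,1/\varepsilon\}$. ∎

*Proof of Thm. 4.* Set
$$w=\lceil(2500\,m/\ln m)^{2/3}\rceil,\quad\eta=1000/\sqrt w,\quad H=\lfloor m/(8w)\rfloor,\quad N=Hw.$$
Then $H=\Theta(m^{1/3}\log^{2/3}m)$ and $H\eta=(1-o(1))(\ln m)/20$. Every run has $p=1/2$. The first $N$ runs form $H$ groups of $w$ runs, and group $i$ has loss value
$$g_i=m^{-1/20}(1+\eta)^{-i}\ge m^{-1/10}.$$

The learner then draws $I$ uniformly from $\{1,\dots,\lfloor H/2\rfloor\}$ and uses a single loss value $g$ from then on. To specify $g$, put $\bar\varphi=(g_I+g_{I+1})/4$ and
$$\mu_j=\frac{V_N-V_j+g(m/2-N)}{m-2j}\qquad(0\le j\le N),$$
and choose $g$ so that $\mu_{Iw}=\bar\varphi$. Among the first $N$ runs, the loss values exceed $2\bar\varphi$ up to run $Iw$ and are below it afterwards. Hence $\min_j\mu_j=\bar\varphi$.

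Since $V_N-V_{Iw}\le wg_I/\eta=o(m\bar\varphi)$, we have
$$\frac g2=(1+o(1))\,\bar\varphi\,\frac{m-2Iw}{m-2N}\in[1.1\bar\varphi,\,1.5\bar\varphi].$$
Rounding all loss values to multiples of $\gamma$ changes them by a factor $1+o(\eta)$, which affects nothing below.

*The optimal slope.* By standard exponential tail bounds, the following hold with probability $1-o(1)$. First, $|T_j-2j|\le\sqrt m\ln m$ for all $j\le m$. Second, every suffix of $n\ge\ln^2m$ rounds contains at least $0.49n$ positive losses. Outside a set of pasts of probability $o(1)$, these events also have conditional probability $1-o(1)$. Assume that they hold.

A start $t\ge T_N$ has score at least $\min\{0.49g,\ln^{-2}m\}\ge1.07\bar\varphi$. A start in $[T_j,T_{j+1})$ with $j<N$ has average loss $(1+o(\eta))\mu_j$. Its total loss is $\Omega(m^{9/10})$, while the other terms in the numerator of Eq. (1) are $O(\sqrt m\ln^2m)$. So its score is also $(1+o(\eta))\mu_j$.

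It follows that every optimal start $t^*$ precedes $T_N$, and its slope in Lemma 1(ii) is $\varphi=(1+o(\eta))\bar\varphi$. As $t^*$ maximizes $L(t)-\varphi t$, we have $t^*=T_j$ for some $j<N$ that maximizes $V_j-\varphi T_j$.

*The optimal start.* Call $i$ *regular* if
$$|T_j-T_{iw}-2(j-iw)|\le\tfrac\eta4|j-iw|\quad\text{whenever }0\le j\le N\text{ and }|j-iw|\ge w/2.$$
Sample means form a reverse martingale and $\operatorname{Var}X_j=2$. By Doob's inequality, $i$ is irregular with probability at most $128/(w\eta^2)<10^{-3}$. So with probability $0.99$, at least nine tenths of the possible values of $I$ are regular.

Let $I$ be regular and $x=|j-Iw|\ge w/2$. Recall that $2\bar\varphi=(1+\eta/2)g_{I+1}$. If $j>Iw$, then
$$V_j-V_{Iw}\le xg_{I+1}<\varphi(2-\eta/4)x\le\varphi(T_j-T_{Iw}).$$
If $j<Iw$, then
$$V_{Iw}-V_j\ge xg_I>\varphi(2+\eta/4)x\ge\varphi(T_{Iw}-T_j).$$
Thus an optimal $j$ satisfies $|j-Iw|<w/2$, and so it determines $I$.

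The profiles $(0,\dots,0,X_{j+1},\dots,X_N)$, $j<N$, are linearly independent. A subspace of dimension less than $D=\lfloor H/20\rfloor$ contains fewer than $D$ of them. The probability in Lemma 4, with $\varepsilon=0$, is therefore at most $0.1+D/\lfloor H/2\rfloor+o(1)<1/3$. ∎

We conclude that Dekel's implementation of cutoff averaging has optimal worst-case memory. We also conclude that suffix averaging is polynomially cheaper in two settings. One is exact computation on i.i.d. data, for loss-driven learners without fragile runs. The other is approximation with $\varepsilon=m^{-1/2}$ on arbitrary sequences, where the costs are $O(m^{1/4}\log m)$ and $\Theta(\sqrt m)$. These results concern the cost of computing the two conversions. They do not say which one has the smaller risk, and the lower bounds do not rule out savings for a particular learner such as the Perceptron.

# Technical Appendix

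## A Proof of Lemma 2: Counting the Edges of the Majorant

For $\theta>0$ and $0\le j\le N$, let $W_j=T_j-\theta V_j$. Let $\tau=\tau(\theta)$ minimize $W_j$, and define
$$e_j=W_j-W_\tau,\qquad\Delta_i=\min_{l\ge i}W_l-\min_{l<i}W_l\quad(1\le i\le N).$$
We ignore the countably many $\theta$ for which some $\theta(V_j-V_i)$ with $i\ne j$ is an integer. Then $\tau$ is unique and nondecreasing in $\theta$, and no $\Delta_i$ is an integer. Let $j^*$ be the last index with $e_j<1/2$, and put
$$\mathcal I=\{i:\tau<i\le j^*\}=\{i:0<\Delta_i<1/2\}.$$
All integrals below run over $\theta\in[1/2,m^8]$, so that $\int d\theta/\theta=O(J)$.

**Step 1: from vertices to near-ties.** The event $T_N>m^3$ has probability at most $2m^{-2}$, and $K(0,N)\le N\le2m$. So this event contributes $O(1)$ to the expectation.

Outside it, let $j$ be an interior vertex and let $\theta_j\in[1,m^8]$ be the reciprocal slope of its left edge. Then $e_j(\theta_j)=0$ and $e_j(1/2)\ge T_j-V_j/2\ge1/2$. For $\theta<\theta_j$ we have $\tau<j$ and
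$$0<-\frac{de_j}{d\theta}=V_j-V_\tau\le\frac{T_j-T_\tau}{\theta}.$$
Integrating over the range in which $e_j$ falls from $1/2$ to $0$ gives
$$\frac12\le\int\sum_{i\le j}X_i\,\mathbf 1[\tau<i,\ e_j<1/2]\,\frac{d\theta}\theta. \tag{7}$$

Fix $\theta$ and $i\le j<N$, with $j+1$ not fragile. On the event in Eq. (7), increase $X_{j+1}$ by one. This leaves $X_i$, $\tau$ and $e_j$ unchanged, and it makes $j^*=j$. The map is injective and multiplies probabilities by $q_{j+1}\ge\rho$. Therefore
$$\mathbb E\big[X_i;\ \tau<i,\ e_j<1/2\big]\le\rho^{-1}\,\mathbb E\big[X_i;\ \tau<i,\ j^*=j\big].$$
Sum over $i$ and $j$, counting separately the at most $r$ vertices $j$ with $j+1$ fragile. We obtain
$$\mathbb EK(0,N)\le O(1)+r+\frac2\rho\int\mathbb E\sum_{i\in\mathcal I}X_i\,\frac{d\theta}\theta. \tag{8}$$

**Step 2: passing to the zero-loss rounds.** Put $Y_i=X_i-1$, so that $\sum_{\mathcal I}X_i=|\mathcal I|+\sum_{\mathcal I}Y_i$. By Chernoff's bound, an interval with $x$ non-fragile indices has $\sum Y_i<\rho x/2$ with probability at most $e^{-\rho x/8}$. Take a union bound over intervals. Except with probability $O(m^{-2})$, the interval $\mathcal I$ has at most $\frac2\rho\sum_{\mathcal I}Y_i+\frac{32J}\rho$ non-fragile indices.

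For the fragile indices, note that locally $\Delta_i=W_l-W_{l'}$ for some $l'<i\le l$. So $\Delta_i$ decreases in $\theta$, and while $i\in\mathcal I$,
$$-\frac{d\Delta_i}{d\ln\theta}=T_l-T_{l'}-\Delta_i\ge\frac12.$$
Hence $\int\mathbf 1[i\in\mathcal I]\,d\theta/\theta\le1$ for each $i$. Eq. (8) becomes
$$\mathbb EK(0,N)=O\left(J^2+r+\int\mathbb E\sum_iY_i\mathbf 1[0<\Delta_i<1]\,\frac{d\theta}\theta\right). \tag{9}$$

**Step 3: a Stein identity.** The geometric variable $Y_i$ is Poisson with a random mean $\lambda_i$, where $\lambda_i$ is exponential with mean $q_i/p_i$. Condition on all the $\lambda_i$. Put $\Lambda_j=\sum_{i\le j}\lambda_i$ and $M_j=\sum_{i\le j}(Y_i-\lambda_i)$.

A Poisson variable $Y$ with mean $\lambda$ satisfies $\mathbb E[Yf(Y-1)]=\lambda\,\mathbb Ef(Y)$ for bounded $f$ [3]. Lowering $Y_i$ by one lowers $\Delta_i$ by one, so
$$\mathbb E\big[Y_i;\ \Delta_i<1\big]=\lambda_i\Pr(\Delta_i<0).$$
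The event $\Delta_i<0$ is the event $i\le\tau$. Subtracting $\mathbb E[Y_i;\Delta_i<0]$ and summing over $i$ gives
$$\mathbb E\sum_iY_i\mathbf 1[0<\Delta_i<1]=-\mathbb EM_\tau. \tag{10}$$

**Step 4: localization.** Write $W_j=\bar W_j+M_j$, where $\bar W_j=\bar T_j-\theta V_j$ and $\bar T_j=j+\Lambda_j$. Let $\sigma=\sigma(\theta)$ be the first minimizer of $\bar W_j$. Given the $\lambda_i$, it is deterministic and nondecreasing in $\theta$. Fix $\eta\in(0,1]$, and put $\sigma_\pm=\sigma(\theta e^{\pm\eta})$ and $\omega(\theta)=\Lambda_{\sigma_+}-\Lambda_{\sigma_-}$.

For $j\ge\sigma_+$, the optimality of $\sigma_+$ gives $\theta(V_j-V_{\sigma_+})\le e^{-\eta}(\bar T_j-\bar T_{\sigma_+})$. Hence
$$\bar W_j-\bar W_{\sigma_+}\ge(1-e^{-\eta})(\Lambda_j-\Lambda_{\sigma_+}).$$
Likewise, $\bar W_j-\bar W_{\sigma_-}\ge(e^\eta-1)(\Lambda_{\sigma_-}-\Lambda_j)$ for $j\le\sigma_-$. Since $\sigma$ minimizes $\bar W$, every $j$ satisfies
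$$\bar W_j-\bar W_\sigma\ge\frac\eta2\big(|\Lambda_j-\Lambda_\sigma|-\omega\big).$$
Because $W_\tau\le W_\sigma$, we also have $M_\sigma-M_\tau\ge\bar W_\tau-\bar W_\sigma$. Consequently
$$\begin{aligned}M_\sigma-M_\tau&\le2(M_\sigma-M_\tau)-(\bar W_\tau-\bar W_\sigma)\\&\le2\max_j\Big(M_\sigma-M_j-\frac\eta4|\Lambda_j-\Lambda_\sigma|\Big)+\frac{\eta\omega}2.\end{aligned}$$

For $|x|\le1$ we have $\mathbb Ee^{x(Y_i-\lambda_i)}\le e^{x^2\lambda_i}$. So the exponential of $\eta/4$ times the term inside the maximum is a supermartingale as $j$ moves away from $\sigma$ in either direction. By Ville's inequality, each one-sided maximum exceeds $y$ with probability at most $e^{-\eta y/4}$, and so has mean at most $4/\eta$. As $\mathbb EM_\sigma=0$,
$$-\mathbb EM_\tau\le\frac{16}\eta+\frac{\eta\,\omega(\theta)}2.$$

The function $\Lambda_{\sigma(\theta)}$ is monotone with values in $[0,\Lambda_N]$, so $\int\omega\,d\theta/\theta\le2\eta\Lambda_N$. Now remove the conditioning and use $\mathbb E\Lambda_N\le n$. By Eq. (10), the integral in Eq. (9) is $O(J/\eta+\eta^2n)$. Taking $\eta=\min\{1,(J/n)^{1/3}\}$ proves the lemma. ∎

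## B Proof of Lemma 3: From a Fixed Time to the Peak

Let $f(n,r)$ be the supremum of $\mathbb E\max_jK(0,j)$ over all $(n,r)$-sequences. It is at most $n$, and it vanishes for $n<1$. Put
$$\Phi(n,r)=n^{1/3}J^{2/3}+n^{1/4}J^2+r.$$
Let $1\le n\le2m$, and let $\kappa$ be a large integer constant.

Cut an $(n,r)$-sequence into pieces. End a piece as soon as its sum of $1/p_j$ exceeds $n/\kappa$ or it has more than $r/\kappa$ fragile indices. There are at most $2\kappa+1$ pieces. Deleting the last index of a piece leaves an $(n/\kappa,r/\kappa)$-sequence, which we call a *trimmed piece*.

By Eq. (4), the peak of the whole sequence is at most the largest peak of a trimmed piece, plus the sum of $K(0,j)$ over the endpoints $j$ of the pieces. By Lemma 2, this sum has expectation $O(\kappa\,\Phi(n,r))$.

Let $A=\lceil2f(n/\kappa,r/\kappa)\rceil+1$. Scan a trimmed piece, and restart the majorant from the current point whenever it reaches $A$ edges. The number of edges grows by at most one per step, so it equals $A$ at each restart. After a restart, the unscanned variables again form an $(n/\kappa,r/\kappa)$-sequence. By Markov's inequality, each further restart has conditional probability at most $1/2$.

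By Eq. (4), a peak of at least $xA$ requires at least $x$ restarts, so it has probability at most $2^{-x}$. A union bound shows that the largest peak among the trimmed pieces has expectation at most $A(\log_2(2\kappa+1)+3)$. Thus
$$f(n,r)\le O\big(\kappa\,\Phi(n,r)\big)+\big(2\log_2(2\kappa+1)+6\big)\,f(n/\kappa,r/\kappa).$$

Choose $\kappa$ so that the last coefficient is at most $\kappa^{1/4}/2$. Since $\Phi(n/\kappa,r/\kappa)\le\kappa^{-1/4}\Phi(n,r)$, iterating the recursion gives $f(n,r)=O(\Phi(n,r))$. Finally, $\Phi(2m,r)=O(m^{1/3}J^{2/3}+r)$. ∎
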